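# Online Stochastic Allocation of Reusable Resources with Occupancy Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether reusable resources can be allocated to i.i.d. customers from an unknown distribution by pricing each resource on its current occupancy alone. For a usage duration law $F$ with a continuous density, a bounded hazard rate and a finite mean, the answer is given by an index $\alpha(F)\in[0,1]$: the slowest normalized rate at which a full resource can return units. When capacities are large and mean durations do not exceed the horizon, exponential prices earn an $\alpha(F)-O(\epsilon)$ fraction of the steady-state benchmark, without knowing the demand or the duration laws. This is tight. When the durations are differently scaled copies of $F$, neither these prices nor any fixed nonzero continuous nondecreasing price curve guarantees more than $\alpha(F)$, even with one customer type. The index equals one exactly when the renewal function of $F$ is concave. It equals zero for lognormal laws and for Erlang laws of order at least two.

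## I. Introduction

Online allocation algorithms often attach a weight to each resource and raise it as the resource is consumed. For non-reusable resources and i.i.d. customers, such weights are near-optimal [3]. When resources are reusable, the simplest adaptation is to let a weight fall again when units come back. We study this adaptation in a setting with the following features.

1. *Multiple objectives.* The decision maker (DM) maximizes the smallest of several total rewards.
2. *Unknown demand.* Customer types are drawn i.i.d. from an unknown distribution.
3. *Resource-specific durations.* An action may occupy several resources, each of which is returned after its own random duration.
4. *Occupancy prices.* The weight of a resource depends only on how much of it is in use now.

Features 1–3 form the model of Zhang and Cheung [1]. Their algorithm keeps a weight for every resource and every future time step of a stage. It computes these weights from the duration laws, and it solves a linear program (LP) in each stage. Their companion paper [2] uses mean durations and runs an auxiliary procedure on past data in each phase. We ask when feature 4 can replace all of this.

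The closest positive result is due to Kamath, Palmon and Plotkin [4]. They show that exponential link costs give near-optimal routing under unknown Poisson traffic with exponential holding times. Iyengar and Sigman [5] use exponential penalties to track the solution of a known LP, and treat general service times under an additional assumption. Kanoria and Qian [6] give demand-blind policies for closed networks. Stock-dependent pricing with known demand is studied in [7], and the difficulties of inventory balancing under adversarial arrivals are discussed in [8]. To our knowledge, no earlier work determines the guarantee of occupancy prices under i.i.d. demand as a function of the duration law. Our contributions, for laws satisfying Assumption 1 below, are as follows.

- *A guarantee without forecasting.* Exponential occupancy prices achieve the ratio $\alpha(F)-O(\epsilon)$ under a capacity requirement of the same order as in [1]. For concave renewal functions, including decreasing hazard rates, this gives near-optimality in expectation with no LP, no stages and no knowledge of the durations.
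- *A matching limitation.* For each law with $\alpha(F)<1$, we construct a network in which the prices lock into a rotating pattern and the ratio is arbitrarily close to $\alpha(F)$. The demand is constant, the system starts empty, and the loss persists for superpolynomially long horizons.
- *The role of feature 3.* With one reward type and one common duration law whose hazard rate is also bounded below, the same algorithm is near-optimal for short durations, even if $\alpha(F)<1$.

Section II presents the model and the index. Section III gives the algorithm and the main results, and Section IV describes the hard instance. Proofs are in the Appendix.

## II. Model

**Notation.** Rewards and resources are indexed by disjoint finite sets $\mathcal I_r$ and $\mathcal I_c$, with union $\mathcal I$. Customer types and actions lie in finite sets $\mathcal J$ and $\mathcal K$. Taking action $k$ for type $j$ yields random rewards $W_{ijk}\in[0,1]$ and consumptions $A_{ijk}\in[0,1/\gamma]$, with means $w_{ijk}$ and $a_{ijk}$. Every capacity is normalized to $1$, so $\gamma$ measures capacity in units of the largest request. A null action earns and consumes nothing.

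**Model uncertainty and dynamics.** In step $t\in\{1,\dots,T\}$, a type $j(t)$ is drawn independently from an unknown distribution $\mathbf p$. The DM sees the type and its mean outcomes, chooses an action, and observes the outcomes $W_i(t)$ and $A_i(t)$.

The amount $A_i(t)$ is held for a duration $D_i(t)>0$ with law $F_i$ and mean $d_i$. All durations are independent of one another and of the arrivals and outcomes. The occupancy found by customer $t$ is
$$X_i(t)=\sum_{s<t}A_i(s)\,\mathbf 1\{D_i(s)>t-s\},$$
and we require $X_i(t)+A_i(t)\le1$. Rounding the durations up gives the model of [1]. The DM observes returns as they occur and maximizes
$$\mathrm{ALG}=\mathbb E\Big[\min_{i\in\mathcal I_r}\sum_{t=1}^TW_i(t)\Big].$$

**A tractable benchmark.** We use the steady-state program of [1]:
$$
\begin{aligned}
\text{(LP-SS)}\qquad \lambda^*=\max_{y\ge0}\ &\min_{i\in\mathcal I_r}\sum_{j,k}p_jw_{ijk}y_{jk}\\
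\text{s.t. }\ &\sum_{j,k}p_ja_{ijk}d_iy_{jk}\le1\quad\forall i\in\mathcal I_c,\qquad \sum_ky_{jk}\le1\quad\forall j.
\end{aligned}
$$
Lemmas 1 and 2 of [1] show that $T\lambda^*$ bounds the reward of every policy, up to errors that vanish for short durations.

**An index of the duration law.** Write $\bar F=1-F$.

**Assumption 1.** Each duration law $F$ is *$\kappa$-regular*: it has a finite mean $d$, a continuous density $f$ on $[0,\infty)$, and a hazard rate $h=f/\bar F$ that is at most $\kappa/d$.

Necessarily $\kappa\ge1$, and rescaling time does not change $\kappa$. A measure $\mu$ on $\mathbb R$ represents a history of fluid allocations. Its occupancy and return rate are
$$x_\mu(t)=\int_{(-\infty,t]}\bar F(t-s)\,\mu(ds),\qquad \rho_\mu(t)=\int_{(-\infty,t]}f(t-s)\,\mu(ds).$$
We define
$$\alpha(F)=\inf\big\{d\,\rho_\mu(0):\ x_\mu\le1\text{ on }(-\infty,0],\ x_\mu(0)=1\big\}.$$
In steady state, a full resource returns units at rate $1/d$. The index measures how far below this rate a feasible history can take it. It is also unchanged by rescaling time.

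Let $r=\sum_{q\ge1}f^{*q}$ be the renewal density. The renewal function is concave exactly when $r$ is nonincreasing.

**Lemma 1.** *For a regular law:*

*(a) $d\inf h\le\alpha(F)\le\min\{1,d f(0)\}$.*

*(b) $\alpha(F)=1$ if and only if $r$ is nonincreasing.*

**Examples.**

- A nonincreasing hazard rate implies a concave renewal function [9]. Hence $\alpha=1$ for exponential laws, their finite mixtures, and Lomax laws with finite mean.
- For a regular law with nondecreasing hazard rate, $\alpha=df(0)$. The density $(1+t)e^{-t}/2$ has $\alpha=3/4$.
- Lognormal laws and Erlang laws of order at least two have $f(0)=0$, so $\alpha=0$.

## III. Online algorithm and performance analysis

**The algorithm.** A *price curve* is a nondecreasing nonnegative function $\phi$ of the occupancy.

> **Algorithm $O$.** Input: a price curve $\phi$ and the numbers $\epsilon,\gamma$. In each step $t$:
>
> 1. Set $\phi_i(t)=\phi(X_i(t))$ for $i\in\mathcal I_c$. Let $\psi(t)$ be the probability vector on $\mathcal I_r$ with $\psi_i(t)\propto\exp(-\epsilon\sum_{s<t}W_i(s))$.
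> 2. Observe $j=j(t)$. Call action $k$ *available* if $a_{ijk}=0$ whenever $X_i(t)>1-1/\gamma$.
> 3. Breaking ties in a fixed order, take the available action with the largest *score*
> $$\sum_{i\in\mathcal I_r}\psi_i(t)w_{ijk}-\sum_{i\in\mathcal I_c}\phi_i(t)a_{ijk}.$$

The algorithm never violates a capacity. With $Z=|\mathcal I|T$, our curve is
$$\phi_\epsilon(x)=Z^{\,2-3(1-x)/\epsilon}.$$

**Main results.** The guarantees use the following conditions:
$$\text{all laws are $\kappa$-regular},\qquad 1\le d_i\le T,\qquad \epsilon\le\frac1{20\kappa},\qquad T\lambda^*\ge\gamma\ge\frac{5\ln Z}{\epsilon^2}.\tag{1}$$

**Theorem 1.** *Under (1), Algorithm $O$ with curve $\phi_\epsilon$ satisfies*
$$\mathrm{ALG}\ge\Big(\min_{i\in\mathcal I_c}\alpha(F_i)-17\kappa\epsilon\Big)T\lambda^*.$$

**Theorem 2.** *Assume (1) and $|\mathcal I_r|=1$. Suppose all resources have the same duration law, with mean $d$ and hazard rate at least $1/(\kappa d)$. Then Algorithm $O$ with curve $\phi_\epsilon$ satisfies*
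$$\mathrm{ALG}\ge(1-40\kappa^3\epsilon)T\lambda^*-2\kappa d.$$

**Theorem 3.** *Let $D$ have a regular law $F$ with mean $1$, and let $\alpha(F)<\beta<1$. Run Algorithm $O$ with either*

*(a) the curve $\phi_\epsilon$, for any fixed $\epsilon\le1/(20\kappa)$; or*

*(b) any fixed continuous price curve on $[0,1)$ that is not identically zero.*

*For all large $n$ and every $T$ with $n^3\le T\le\exp(n^{1/4})$, there is an instance with*
$$\mathrm{ALG}\le\beta\,T\lambda^*.$$
*It has one customer type, one reward type, deterministic rewards and consumptions, and $T\lambda^*\ge\gamma=\Theta(n)$. Resource $i$ has duration distributed as $s_inD$. The scales $s_i$ take at most three values. These values and the numbers of resources and actions do not depend on $n$ or $T$. In case (a), the instance satisfies (1).*

Consider all networks whose durations are rescaled copies of a regular law $F$. Theorems 1 and 3 show that the worst-case ratio of exponential occupancy prices tends to exactly $\alpha(F)$ as $\epsilon\to0$. In particular, **these prices are asymptotically optimal on all such networks if and only if the renewal function of $F$ is concave.** For the density $(1+t)e^{-t}/2$ with one reward type and short durations, the ratio is $1$ when all means agree and $3/4$ when they may differ.

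Theorem 3 concerns Algorithm $O$ and does not rule out other policies. Our results also do not cover laws outside Assumption 1, such as deterministic durations.

**High-level description and comparison against [1].** Because prices are bounded, allocations must replace returns on average when both are weighted by price. A resource has a significant price only when it is nearly full, and it then returns units at rate at least about $\alpha/d$. The DM therefore collects an $\alpha$ fraction of the dual value of the capacities.

This argument needs no forecast of future occupancy. On the other hand, the guarantee in [1] holds with high probability and has no factor $\alpha$ or $\kappa$. Theorem 3 shows that the extra information used there cannot in general be replaced by a price curve.

Two ideas come from outside resource allocation. The concavity criterion is analogous to the sign condition on Zames–Falb multipliers [10]. The use of cyclic symmetry in the hard instance was suggested by the cycles constructed for the heavy-ball method in [11].

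**Performance guarantee of Algorithm $O$.** Let $\mathcal H_t$ be the history, including returns, just before customer $t$ arrives. Put
$$\bar A_i(t)=\mathbb E[A_i(t)\mid\mathcal H_t],\qquad h_{i,l}=1-\frac{\bar F_i(l+1)}{\bar F_i(l)}\le\frac\kappa{d_i}.$$
The expected amount of resource $i$ that earlier customers return during step $t$ is
$$\varrho_i(t)=\sum_{s<t}A_i(s)\mathbf 1\{D_i(s)>t-s\}\,h_{i,t-s}\le\kappa/d_i.$$
The fluid counterparts of $X_i$ and $\varrho_i$ are
$$\bar X_i(t)=\sum_{s<t}\bar A_i(s)\bar F_i(t-s),\qquad \bar\varrho_i(t)=\sum_{s<t}\bar A_i(s)\bar F_i(t-s)\,h_{i,t-s}.$$

**Lemma 2.** *For any feasible policy, any $i,t$ and any $0<\epsilon\le1/3$, each of the bounds*
$$|X_i(t)-\bar X_i(t)|\le3\epsilon,\qquad|\varrho_i(t)-\bar\varrho_i(t)|\le3\kappa\epsilon/d_i$$
*fails with probability at most $2e^{-\epsilon^2\gamma}$.*

Let $\mathcal E_i(t)$ be the event that $X_i(t)\ge1-\epsilon$ and that both bounds hold for resource $i$ at all steps up to $t$. This event is determined by $\mathcal H_t$. The next two lemmas assume (1) and use the curve $\phi_\epsilon$.

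**Lemma 3.** *We have $\sum_{i,t}\mathbb E[\phi_i(t)\mathbf 1_{\mathcal E_i(t)^c}]\le2$. On $\mathcal E_i(t)$, we have $d_i\ge\gamma/2$ and $d_i\varrho_i(t)\ge\alpha(F_i)-12\kappa\epsilon$.*

**Lemma 4.** *We have*
$$\sum_{i,t}\mathbb E[\phi_i(t)\bar A_i(t)]\ge(1-3\kappa\epsilon)\sum_{i,t}\mathbb E[\phi_i(t)\varrho_i(t)\mathbf 1_{\mathcal E_i(t)}]-1.$$

Theorem 1 follows by comparing the algorithm's choices with a solution of (LP-SS). Theorem 2 also compares them with the algorithm's own past decision rules.

## IV. A hard instance

Fix $F$ and $\beta$ as in Theorem 3. We first need an allocation profile that overloads a resource only during a window in which it allocates slowly.

**Lemma 5.** *There are numbers $0<v_1<v_2<\ell<L$ and $\theta\in(0,1)$, and a smooth function $u:\mathbb R\to[0,\infty)$, such that $u$ and $x=\bar F*u$ have the following properties.*

*(P1) The function $u$ equals a single constant outside $[-L,L]$. It is strictly increasing on $[0,\ell]$, and $u(v)>u(\ell)$ for all $v>\ell$.*

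*(P2) We have $x\le3/2$ everywhere, $x\le1-\theta$ outside $(0,\ell)$, $x'\ge\theta$ on $[0,v_2]$, and $x(v_1)\ge1+\theta$.*

*(P3) We have $\ell\,u(\ell)<\beta(v_2-v_1)$.*

**Units.** Choose an occupancy level $z\in(0,1)$ and put $\pi=\phi(z)>0$. A *normalized* consumption $a$ stands for $za/n$, and a normalized reward $w$ stands for $\pi zw/n$. Put
$$Y_i=X_i/z,\qquad \bar Y_i=\bar X_i/z,\qquad \varphi(y)=\phi(zy)/\pi.$$
We call $\bar Y_i$ the *load* of resource $i$. Set $\varphi(y)=\infty$ when $zy>1-1/\gamma$, with the convention $0\cdot\infty=0$. The algorithm then maximizes $w-\sum_i\varphi(Y_i)a_i$.

**The network.** Its parameters are small numbers $\tau,\sigma$ and large numbers $M,N,M'$. Put
$$B=\lceil L/\tau\rceil,\qquad R=\ell u(\ell)/\tau+1,\qquad G=(v_2-v_1)/\tau-3.$$
For an integer $m$, let $[m]$ be its representative modulo $N$ in $(-N/2,N/2]$, and let $u_m=u([m]\tau)$.

The resources are $N$ *markers* with duration $nD$, $N$ *timers* with duration $MnD$, and one *fuse* with duration $M'nD$. Markers and timers are indexed modulo $N$. The non-null actions are listed below.

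| Action | Reward | Consumption |
|---|---|---|
| Steady action | $G$ | $1$ of every marker |
| Job $k\in\mathbb Z_N$ | $R$ | $u_{k-i}$ of each marker $i$, and $1/\tau$ of timer $k$ |
| Starter $k$, for $0\le k<2B$ | $G+(2B-k)R$ | as job $k$, plus $(1-\sigma)/(2B\tau)$ of the fuse |

Jobs and starters also have *variants*. A variant waives the consumption of any chosen set of markers, and its reward is reduced by the total amount waived. We include the variants with nonnegative reward.

Always taking the steady action is feasible in (LP-SS), so the normalized $\lambda^*$ is at least $G$. The algorithm behaves differently. The starters set a wave of high occupancy travelling around the markers, and the fuse then nearly shuts them off. Timers block the recent jobs, and the expensive markers make the next job the cheapest remaining one. Those same markers block the steady action. The algorithm therefore earns about $R$ per step.

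**Lemma 6.** *The network parameters, a number $\zeta>0$ and a number $\beta'<\beta$ can be chosen, depending only on $F$ and $\beta$, so that the following holds for all large $n$. Suppose that for some $\xi\in[n^{-1/2},\zeta]$,*
$$\varphi(1-\zeta)\le\zeta,\qquad\varphi(1-4\xi)\ge1-\zeta,\qquad\varphi<1\text{ on }[0,1),\qquad\varphi(1+\zeta)\ge1/\zeta.\tag{2}$$
*On the event that $|Y_i(t)-\bar Y_i(t)|\le\xi$ for all $i$ and $t$, the total normalized reward of Algorithm $O$ is at most $\beta'GT+O(n)$.*

Combining Lemmas 2 and 6 gives Theorem 3.

## Appendix

### A. Proof of Lemma 1

We use standard renewal theory [12]. On $[0,\infty)$, the function $r$ is continuous and
$$r=f+f*r,\qquad\bar F+\bar F*r=1.$$
Since $f\le(\kappa/d)\bar F$, these identities give $r\le\kappa/d$. The same bound makes $f$ directly Riemann integrable, so the key renewal theorem gives $r(t)\to1/d$.

For smooth compactly supported $b$, put $\mathcal Lb=b'+r*b'$. This function is smooth and bounded. It vanishes to the left of the support of $b$ and tends to $0$ at $+\infty$. Moreover,
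$$\bar F*\mathcal Lb=b,\qquad f*\mathcal Lb=r*b'.\tag{3}$$

Suppose $x_\mu\le m$ on $(-\infty,t]$. Adding an atom of mass $m-x_\mu(t)$ at $t$ and dividing by $m$ gives an admissible measure, after translation. As $df(0)\le\kappa$,
$$d\rho_\mu(t)\ge m\,\alpha(F)-\kappa\big(m-x_\mu(t)\big).\tag{4}$$
Truncating an admissible measure in the distant past and adding such an atom shows that compactly supported measures suffice in the definition of $\alpha$.

(a) The lower bound follows from $\rho_\mu\ge(\inf h)x_\mu$. The upper bounds come from the measure $ds/d$ and from a unit atom at $0$.

(b) Let $\mu$ be admissible and supported in $(-L,0]$. Since $dx_\mu=\mu-\rho_\mu\,dt$ and $r-r*f=f$,
$$\rho_\mu(0)=\int_{(-L,0]}r(-t)\,dx_\mu(t)=r(0)-\int_{(-L,0]}x_\mu(t)\,d[r(-t)].$$
If $r$ is nonincreasing, then $x_\mu\le1$ gives $\rho_\mu(0)\ge r(L)\ge1/d$. Hence $\alpha=1$.

Otherwise, the distributional derivative of $r$ is not nonpositive. So some smooth $b\ge0$, compactly supported in $(-\infty,0)$, has $(r*b')(0)>0$. For small $\delta>0$, the density $1/d-\delta\mathcal Lb$ is nonnegative. By (3), its occupancy is $1-\delta b$ and its return rate at $0$ is less than $1/d$. Hence $\alpha<1$. ∎

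### B. Proof of Lemma 2

Fix $i,t$ and weights $g_l\in[0,1]$. Put
$$V_s=A_i(s)\mathbf 1\{D_i(s)>t-s\}g_{t-s}\in[0,1/\gamma].$$
Use the filtration that reveals the durations $D_{i'}(s)$ in full at the end of step $s$. The action at step $s$ depends on earlier durations only through $\mathcal H_s$, and $D_i(s)$ is independent of that action. So $V_s$ has conditional mean $\bar V_s=\bar A_i(s)\bar F_i(t-s)g_{t-s}$.

Convexity of the exponential shows that the partial products of
$$e^{\epsilon\gamma(V_s-(1+\epsilon)\bar V_s)}\qquad\text{and of}\qquad e^{\epsilon\gamma((1-\epsilon)\bar V_s-V_s)}$$
are supermartingales. Write $V=\sum_{s<t}V_s$ and $\bar V=\sum_{s<t}\bar V_s$. By Markov's inequality, $|V-\bar V|\le\epsilon\bar V+\epsilon$ except with probability $2e^{-\epsilon^2\gamma}$.

Feasibility gives $V\le1$. On the event above, it follows that $\bar V\le2$ and $|V-\bar V|\le3\epsilon$. Take $g_l=1$ and then $g_l=d_ih_{i,l}/\kappa$. ∎

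### C. Proof of Lemma 3

For a given resource, some bound of Lemma 2 fails with probability at most $4TZ^{-5}$. We always have $\phi_i(t)\le Z^2$, and $\phi_i(t)\le1/Z$ when $X_i(t)<1-\epsilon$. The sum in the lemma is therefore at most $1+4TZ^{-2}\le2$.

Now work on $\mathcal E_i(t)$ and drop the index $i$. We have $1-4\epsilon\le\bar X(t)\le d/\gamma$. Hence $d\ge\gamma/2$ and $\kappa/d\le\epsilon$.

Let $\mu$ have an atom $\bar A(s)$ at each $s<t$. Its occupancy decreases between atoms, and at the atom $s$ it equals $\bar X(s)+\bar A(s)\le1+4\epsilon$. For $v\in[t,t+1]$,
$$x_\mu(v)\ge(1-\kappa/d)\bar X(t)\ge1-5\epsilon.$$
Inequality (4) with $m=1+4\epsilon$ gives $d\rho_\mu(v)\ge\alpha-9\kappa\epsilon$. Finally, $\bar\varrho(t)=\int_t^{t+1}\rho_\mu(v)\,dv$ and $d|\varrho(t)-\bar\varrho(t)|\le3\kappa\epsilon$. ∎

### D. Proof of Lemma 4

The curve $\phi_\epsilon$ is proportional to $e^{\eta x}$, where $\eta=3\ln Z/\epsilon\le\epsilon\gamma$. Fix a resource, and let $Q(t)$ be the amount that earlier customers return between steps $t$ and $t+1$. Then
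$$\phi_i(t+1)\le\phi_i(t)\,e^{\eta A_i(t)}e^{-\eta Q(t)}.$$
Given $\mathcal H_t$, the last two factors are independent. Also, outstanding allocations return independently, with probabilities $h_{i,t-s}$. Since $\eta A_i(s)\le\epsilon$,
$$\mathbb E[e^{\eta A_i(t)}\mid\mathcal H_t]\le1+(1+\epsilon)\eta\bar A_i(t),\qquad\mathbb E[e^{-\eta Q(t)}\mid\mathcal H_t]\le e^{-(1-\epsilon)\eta\varrho_i(t)}.$$
On $\mathcal E_i(t)$, Lemma 3 gives $\eta\varrho_i(t)\le2\kappa\epsilon$. Using $e^{-y}\le1-y(1-y/2)$ on this event and $e^{-y}\le1$ elsewhere,
$$\mathbb E[\phi_i(t+1)-\phi_i(t)]\le\eta\,\mathbb E\Big[\phi_i(t)\Big((1+\epsilon)\bar A_i(t)-(1-\epsilon)(1-\kappa\epsilon)\varrho_i(t)\mathbf 1_{\mathcal E_i(t)}\Big)\Big].$$
Sum over $i$ and $t$. The left side is at least $-|\mathcal I_c|\phi_\epsilon(0)\ge-1$. Divide by $\eta(1+\epsilon)\ge1$ and use $(1-\epsilon)(1-\kappa\epsilon)/(1+\epsilon)\ge1-3\kappa\epsilon$. ∎

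### E. Proof of Theorem 1

Put $\nu=(1-3\kappa\epsilon)(\min_i\alpha(F_i)-12\kappa\epsilon)$, which we may assume is positive. Let $\bar W(t)=\mathbb E[\psi(t)\cdot W(t)\mid\mathcal H_t]$. We claim that
$$\bar W(t)-\sum_i\phi_i(t)\bar A_i(t)\ge\nu\Big(\lambda^*-\sum_i\phi_i(t)/d_i\Big).\tag{5}$$
If every $X_i(t)\le1-1/\gamma$, all actions are available. Then (5) follows by comparing the algorithm with the randomized rule $\nu y^*$, where $y^*$ solves (LP-SS).

Otherwise some $X_i(t)>1-\epsilon/3$, so $\phi_i(t)\ge Z\ge d_i$. Since $\lambda^*\le1$, the right side of (5) is nonpositive. The left side is nonnegative because the null action is available.

Lemmas 3 and 4, with $d_i\ge1$, give
$$\sum_{i,t}\mathbb E[\phi_i(t)\bar A_i(t)]\ge\nu\sum_{i,t}\mathbb E[\phi_i(t)]/d_i-3.$$
Summing (5) therefore yields $\sum_t\mathbb E\bar W(t)\ge\nu T\lambda^*-3$.

We finish with the usual multiplicative weights argument [13]. In step $t$, the potential $\sum_{i\in\mathcal I_r}\exp(-\epsilon\sum_{s<t}W_i(s))$ is multiplied by at most $1-(1-e^{-\epsilon})\psi(t)\cdot W(t)$. Thus, on every sample path,
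$$\min_i\sum_tW_i(t)\ge(1-\epsilon)\sum_t\psi(t)\cdot W(t)-\frac{\ln|\mathcal I|}\epsilon.$$
Take expectations, and use $3+\ln|\mathcal I|/\epsilon\le\epsilon T\lambda^*$ and $\nu\ge\min_i\alpha(F_i)-15\kappa\epsilon$. ∎

### F. Proof of Theorem 2

If $d<\gamma/2$, all events $\mathcal E_i(t)$ are empty. Inequality (5) also holds with $\nu=1$, and Lemma 3 then gives $\mathrm{ALG}\ge T\lambda^*-2$.

Assume now that $d\ge\gamma/2$, so $\kappa/d\le\epsilon$. We may also assume $\nu:=1-20\kappa^3\epsilon\ge1/2$, since the claim is otherwise trivial. For $l\ge1$, put
$$m_l=2\kappa\big(\bar F(l)-\bar F(l+1)\big)-\bar F(l)/d,\qquad m=\sum_{l\ge1}m_l.$$
The lower bound on the hazard rate gives $h_{i,l}\ge1/(2\kappa d)$, so $m_l\ge0$. From $d-1\le\sum_{l\ge1}\bar F(l)\le d$ we obtain
$$1-\epsilon\le2\kappa-m\le1+2\kappa\epsilon,\qquad\sum_llm_l\le2\kappa d.$$

At step $t$, consider the following randomized rule. With probability $m_l/(2\kappa)$, for $l<t$, it uses the algorithm's map from types to actions at step $t-l$. With probability $\nu/(2\kappa)$ it uses $y^*$. Otherwise it takes the null action. Comparison with this rule gives
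$$2\kappa\Big(\bar W(t)-\sum_i\phi_i(t)\bar A_i(t)\Big)\ge\sum_{l<t}m_l\bar W(t-l)+\nu\lambda^*-\sum_i\phi_i(t)e_i(t),\tag{6}$$
where
$$e_i(t)=\sum_{l<t}m_l\bar A_i(t-l)+\frac\nu d=2\kappa\bar\varrho_i(t)+\frac{\nu-\bar X_i(t)}d\ \in\Big[\frac1{2d},\,1\Big].$$
Inequality (6) remains valid if some $X_i(t)>1-1/\gamma$. In that case $\phi_i(t)e_i(t)\ge Z^2/(4d)\ge2\kappa$, so the right side is nonpositive.

On $\mathcal E_i(t)$, using $\varrho_i(t)\le\kappa/d$,
$$e_i(t)\le2\kappa\varrho_i(t)+\frac{6\kappa^2\epsilon+4\epsilon-20\kappa^3\epsilon}d\le2\kappa(1-3\kappa\epsilon)\varrho_i(t).$$
Sum (6) over $t$ and apply Lemmas 3 and 4. Since $\bar W\le1$,
$$(2\kappa-m)\,\mathrm{ALG}+\sum_llm_l\ge\nu T\lambda^*-2\kappa-2.$$
The theorem follows because $2\kappa+2\le\epsilon T\lambda^*$. ∎

### G. Proof of Lemma 5

*Step 1: Keep a slowly returning resource full.* Take a compactly supported admissible measure $\mu_0$ on $(-\infty,0]$ with $\rho_{\mu_0}(0)<\beta$. Let $g_0$ be the restriction of $\rho_{\mu_0}$ to $[0,\infty)$, and put $g=g_0+r*g_0$.

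Then $g=g_0+f*g$, so the measure $\mu=\mu_0+g(v)\,dv$ replaces every return after time $0$. Its occupancy is therefore $1$ on $[0,\infty)$. The function $g$ is continuous, with $g(0)<\beta$. Since $\int g_0=1$, $g_0\to0$ and $r\to1$, we also have $g\to1$.

Put $u_0(v)=\int\chi(s-v)\,\mu(ds)$, where $\chi$ is a smooth probability density supported in a short interval to the right of $0$. The function $u_0$ is smooth, vanishes near $-\infty$, and satisfies $u_0(0)<\beta$ and $u_0\to1$. Also, $\bar F*u_0\le1$, with equality on $[0,\infty)$.

*Step 2: Choose the window.* By Sard's theorem, $u_0$ has a regular value in $(u_0(0),\beta)$. The last time at which it takes this value is positive. At that time $u_0'>0$, and afterwards $u_0$ stays above the value. Translate this time to $0$.

For small $\ell$, we then have $u_0>0$, $u_0'>0$ and $\bar F*u_0=1$ on $[-\ell,2\ell]$. We also have
$$u_0(\ell)<\beta,\qquad\inf_{v\ge2\ell}u_0(v)>u_0(\ell).$$
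Choose $0<v_1<v_2<\ell$ with $\ell u_0(\ell)<\beta(v_2-v_1)$.

*Step 3: Create the overload.* Take a smooth function $0\le b\le3$ supported in $(-\ell,\ell)$, with $b\le1/2$ on $[-\ell,0]$, $b'>0$ on $[0,v_2]$, and $b(v_1)=2$. Put
$$u_1=(1-\delta)u_0+\delta\mathcal Lb.$$
For small $\delta$, this function is nonnegative, has positive derivative on $[0,2\ell]$, and satisfies (P3) and $\inf_{v\ge2\ell}u_1(v)>u_1(\ell)$. It tends to $1-\delta$ at $+\infty$.

By (3), its occupancy is $(1-\delta)\bar F*u_0+\delta b$. This is at most $1+2\delta$ everywhere and at most $1-\delta/2$ outside $(0,\ell)$. It equals $1+\delta$ at $v_1$ and has derivative $\delta b'$ on $[0,v_2]$.

*Step 4: Make the tails constant.* Let $u$ equal $u_1$ on $[-L+1,L-1]$ and $1-\delta$ outside $[-L,L]$, with smooth convex interpolation between them. As $L\to\infty$, the change on the right is uniformly $o(1)$.

The mass added on the left contributes at most $1-\delta$ to the occupancy before the support of $u_1$ begins. From then on it contributes $o(1)$, and its contribution to the derivative on $[0,v_2]$ is also $o(1)$. Thus (P1)–(P3) hold for large $L$ and small $\theta$. ∎

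### H. Proof of Lemma 6

We use normalized units, so a consumption $a$ adds $a/n$ to a load before returns. Put $U=\max\{1,\sup u\}$. The constants in $O(\sigma)$ depend only on $F,u,L,\theta$ and $\tau$.

**Parameters.** Enlarge $L$ so that $\kappa U\int_{L/2-1}^\infty\bar F\le\theta/16$. Choose $\tau<1/4$ small enough for Step 2 below, and so that $R<\beta G$ and $R+1<G$. This is possible by (P3). Next take $\sigma$ small, as required at the end of the proof. Then choose $M$, $N>4B+4$ and $M'$, in this order, so that
$$\frac{4\kappa\tau(2B+1)}M\le\frac\sigma4,\qquad\frac M\tau\int_{(N-2B-1)\tau/(2M)-1}^\infty\bar F\le\sigma,\qquad\frac{12\kappa\tau N}{M'}\le\sigma.\tag{7}$$

There is a number $\theta'>0$ such that
$$u_{m+j}-u_m\ge\theta'\qquad\text{whenever }0<m\tau<\ell\text{ and }1\le j\le N-2B-1.\tag{8}$$
Indeed, either $[m+j]>m$ or $[m+j]<-B$, and (P1) gives strict inequality in both cases.

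Finally, choose $\zeta\le\min\{\sigma/12,\theta/4\}$ so small that:

- $(G+1)(1-\zeta)>G$;
- $\zeta$ times the total consumption of any action is at most $\min\{1/4,\theta'/8\}$;
- any positive consumption of a timer or the fuse, divided by $\zeta$, exceeds every reward.

Call a resource *cheap* if its price is at most $\zeta$. By (2), this holds whenever its load is at most $1-2\zeta$. The total charge to an action for cheap resources is at most $\min\{1/4,\theta'/8\}$.

Put $q_i=\min\{\varphi(Y_i),1\}$ for each marker $i$. The best variant of job or starter $k$ has score at most
$$\text{its listed reward}-\sum_iq_iu_{k-i}-\text{its timer and fuse charges},$$
with equality when this expression is positive. A chosen variant waives a positive consumption of marker $i$ only if $\varphi(Y_i)\ge1$.

**Slots.** Divide the steps into consecutive *slots* $k=0,1,2,\dots$. Slot $k$ ends just before the first step at which timer $k$ has load at least $1-2\zeta$, counting from the end of slot $k-1$. Thus timer $k$ is cheap throughout slot $k$. The first $2B$ slots form the *start-up*.

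The *scheduled* action of slot $k$ is starter $k$ during the start-up and job $k$ afterwards. Identifying actions with their variants, call a step in slot $k$:

- *regular* if it uses the scheduled action;
- *stale* if it uses a starter of index less than $k$, or if $k\ge2B$ and it uses one of the jobs $k-2B,\dots,k-1$;
- *steady* if $k\ge2B$ and it uses the steady action.

We prove the following by induction on the steps.

> (H) Every step is regular, stale or steady. Every slot has at most $(\tau+\tau^2)n$ steps. Every completed slot has at least $(\tau-\tau^2)n$ regular steps.

Assume (H) up to the present step, which lies in slot $k$.

*Step 1: Timers and the fuse.* A chosen action has nonnegative score. So a timer or the fuse is consumed only when its price is below $1/\zeta$. By (2), its load never exceeds $1+3\zeta$, even just after an allocation.

By the hazard bound, a resource of scale $s$ with load at most $2$ loses at most $2\kappa/(ns)$ per step. Thus (7) gives two facts:

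- A timer loses at most $\sigma/4$ over $2B+1$ slots.
- The fuse loses at most $\sigma$ over $3N$ slots.

During the start-up, each of the first $2B$ timers therefore receives at most $1+\sigma/2$. The fuse receives at most $(1+\sigma/2)(1-\sigma)\le1-2\zeta$, so it stays cheap. By the end of the start-up, each of these timers has received at least $1-2\zeta$ from its starter. The fuse then has load at least $1-3\sigma$.

*Step 2: Markers.* The *phase* of marker $i$ in slot $k$ is $v=[k-i]\tau$. We claim:

- (M1) $\bar Y_i\le x(v)+\theta/4$.
- (M2) The load lost to returns in this step is at most $((f*u)(v)+\theta/2)/n$.
- (M3) If $k\ge B$ and no positive consumption of $i$ has been waived so far in the regular steps of slots $k-B,\dots,k$, then $\bar Y_i\ge x(v)-\theta/4$.

Measure ages in units of $n$ steps. For $1\le l\le B$, (H) places the ages in slot $k-l$ within $O((L+1)\tau)$ of $l\tau$. This slot has between $n(\tau-\tau^2)$ and $n(\tau+\tau^2)$ regular steps, and at most $2n\tau^2$ other steps. A regular step consumes $u(v-l\tau)$ of marker $i$ unless this is waived. Any step consumes at most $U$.

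Consequently, the contribution of slots $k-B,\dots,k$ is at most
$$\int_0^Lu(v-s)\bar F(s)\,ds$$
plus an error that tends to zero with $\tau$, uniformly in $v$ and $N$. The error bound is two-sided under the hypothesis of (M3). Older steps have age at least $L/2$ and contribute at most $\theta/16$. The tail of the integral is also at most $\theta/16$. This proves (M1) and (M3).

For (M2), repeat the upper bound with $f$ in place of $\bar F$, using the continuity of $f$ and $f\le\kappa\bar F$. The present allocation loses only $O(n^{-2})$ in this step.

Call a marker *active* if its phase lies in $(0,\ell)$. There are fewer than $\ell/\tau$ active markers. By (M1) and (P2), all other markers are cheap.

*Step 3: The present action.* The charges for the scheduled action total at most $\ell u(\ell)/\tau+1/4<R$.

During the start-up, its score therefore exceeds the rewards of all later starters, all jobs and the steady action. So the step is regular or stale.

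After the start-up, the scheduled job has positive score, so the null action is not chosen. Consider a job $k'$ outside $\{k-2B,\dots,k\}$ modulo $N$, and put $q=\sum_{i\text{ active}}q_i$.

- If $q\ge1/2$, then by (8) job $k'$ pays at least $\theta'/2$ more than job $k$ for active markers. Job $k$ pays at most $\theta'/8$ for everything else.
- If $q<1/2$, the steady action has score at least $G-3/4>R$.

In neither case is job $k'$ chosen. This proves the first part of (H).

*Step 4: Stale steps are rare.* Consider a regular step in one of the slots $N,2N,\dots$. Job $0$ was preferred to starter $0$ with the same waivers, although the starter's reward is larger by more than $1$. So the fuse was not cheap, and its load exceeded $1-2\zeta$.

Thus the fuse has load at least $1-3\sigma$ at the end of the start-up and at some step of every completed slot $N,2N,\dots$. By Step 1, it receives at most $5\sigma$ during the $3N$ slots following any such moment. It follows that
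$$\text{after the start-up, starters are used in }O(\sigma)n\text{ steps of slots }k-N,\dots,k.\tag{9}$$

When slot $k'$ ends, timer $k'$ has load at least $1-2\zeta$. Over the next $2B$ slots it receives at most $5\zeta+\sigma/4\le\sigma$, so it is used in at most $\tau\sigma n$ steps. Together with (9), this bounds the number of stale steps in each slot by $O(\sigma)n$.

*Step 5: Counting regular steps.* Timer $k$ begins slot $k$ with load $O(\sigma)$. Indeed, for $k<N$ it has never been used. For $k\ge N$, all its use after slot $k-N+2B$ is covered by (9). Its earlier use has age at least $(N-2B-1)\tau/2$ and contributes at most $\sigma$ by (7). In particular, slot $k$ is nonempty.

During slot $k$, the timer receives $1/(\tau n)$ in each regular step. It receives $O(\sigma)$ in total from stale steps and loses at most $\sigma/4$. So the slot has at most $(\tau+O(\sigma))n$ regular steps. If it is completed, it has at least $(\tau-O(\sigma))n$.

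*Step 6: Steady steps are rare.* Let $k\ge2B$. Call a marker *ripe* if its phase lies in $[v_1+\tau,v_2]$. There are at least $G+1$ and at most $B$ ripe markers.

If all of them have load at least $1-3\xi$, then by (2) the steady action costs at least $(G+1)(1-\zeta)>G$. So in each steady step, some ripe marker has load below $1-3\xi$.

Fix a ripe marker $i$. Its *pass* consists of the consecutive slots, ending with slot $k$, in which its phase lies in $[0,v_2]$. There are at most $B+1$ such slots, and each has index at least $B$.

Consider the first step of the pass in which the phase is at least $v_1$. This step precedes slot $k$. We claim that the load reaches $1-\xi$ at some step $t_0$ of the pass no later than this one. Otherwise, the price stays below $1$ in the pass up to this step, and the marker was cheap in the $B$ slots before the pass. Nothing was then waived, so (M3) and (P2) give a load of at least $1+3\theta/4$, a contradiction.

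From $t_0$ onward, consider a non-stale step with $\bar Y_i<1-\xi$. The marker is not waived, so it is consumed in amount $u(v)$ or $1\ge u(v)$. Since $u-f*u=x'\ge\theta$ on $[0,v_2]$, (M2) shows that its load rises by at least $\theta/(2n)$. In any step, the load falls by at most $2\kappa/n\le\xi$.

The quantity $\min\{\bar Y_i,1-2\xi\}$ therefore behaves as follows:

- It has its largest possible value at $t_0$.
- It decreases only in stale steps, by at most $2\kappa/n$ each time.
- It increases by at least $\theta/(2n)$ in every steady step with $\bar Y_i<1-3\xi$.

The number of these steady steps is at most $4\kappa/\theta$ times the number of stale steps in the pass, which is $O(\sigma)n$. Summing over the ripe markers, slot $k$ has $O(\sigma)n$ steady steps.

*Conclusion.* For sufficiently small $\sigma$, Steps 4–6 give the slot bounds in (H) with strict slack. This closes the induction.

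The start-up lasts $O(n)$ steps. Afterwards, regular steps earn at most $R$. The other steps form an $O(\sigma)$ fraction of each completed slot and earn at most $G+2BR$. The total reward is therefore at most $(R+O(\sigma))T+O(n)$. As $R<\beta G$, taking $\sigma$ small completes the proof. ∎

### I. Proof of Theorem 3

In the network of Section IV, take $\gamma=n/\max\{U,1/\tau\}$. Every actual consumption is then at most $1/\gamma$. We first choose $z$ and $\xi$ so that (2) holds.

*Case (a).* Choose $z$ so that $\pi=n/(G+2BR)$. For large $n$ we have $1\le\pi\le Z$, so $1-\epsilon\le z\le1-\epsilon/3$. Where it is finite,
$$\varphi(y)=e^{\eta z(y-1)},\qquad\eta=3\ln Z/\epsilon.$$
Here $\eta\to\infty$ and $\eta=O(n^{1/4})$. So (2) holds with $\xi=\zeta/(4\eta)$, and $\xi^2\gamma=\Omega(n^{1/2})$.

*Case (b), with $\phi(\beta/2)=0$.* Let $z_0\in[\beta/2,1)$ be the largest zero of $\phi$. For small $\pi>0$, let $z$ be the first point at which $\phi(z)=\pi$. Then $z\downarrow z_0$ as $\pi\downarrow0$.

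For a sufficiently small fixed $\pi$, we have $\varphi(1-\zeta)=0$ and $\varphi(1+\zeta)\ge1/\zeta$. By the choice of $z$, we have $\varphi<1$ on $[0,1)$ for large $n$. Continuity supplies a fixed $\xi$ satisfying the remaining condition in (2).

In both cases, the actual rewards are at most $1$ for large $n$, and $T\lambda^*\ge T\pi zG/n\ge\gamma$. Condition (1) holds in case (a). Lemma 2, applied with accuracy parameter $\xi z/3$, shows that the event in Lemma 6 fails with probability at most
$$2|\mathcal I|T\exp(-\xi^2z^2\gamma/9)=o(1).$$
The expected normalized reward is thus at most $\beta'GT+O(n)+o(T)\le\beta GT$. The normalized benchmark is at least $GT$.

*Case (b), with $\phi(\beta/2)>0$.* Use one resource with duration $nD$, and take $\gamma=n$. The only non-null action consumes $1/n$ and earns $\phi(\beta/2)/(2n)$. The LP takes it in every step, while the algorithm takes it only when the occupancy is below $\beta/2$. Hence
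$$\sum_t\big(X(t)+A(t)\big)\le(\beta/2+1/n)T.$$
Each allocation made by step $T-n^2$ contributes, in expectation, at least $n^{-1}\sum_{l=0}^{n^2}\bar F(l/n)\ge1-o(1)$ to this sum. The expected number of allocations is therefore at most $(\beta/2+o(1))T$, and so $\mathrm{ALG}\le\beta T\lambda^*$. ∎
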